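# Minimax Optimal Regression in Interpolation Space under Heavy-Tailed Covariates by Shallow Neural Networks with Learnable Channel Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax risk of regression over the interpolation ball of order $s\ge1$ of the ReLU kernel on $\mathbb R^d$, $d\ge3$, when the covariate law is known only to have a bounded $p$-th moment, $2<p\le4$. With $n$ labeled and $N\ge0$ unlabeled observations, the risk has order
$$n^{-\frac{s\beta}{s\beta+1}}+n^{-s\zeta}+n^{-\zeta}(n+N)^{-2\zeta}+\frac1n\Big(\frac{n}{(n+N)^{2\zeta}}\Big)^{1/\chi},$$
where $\beta=\frac{d+3}d$, $\zeta=1-\frac2p$ and $\chi=1+\frac4p+\frac{p+4}{d-1}$. A two-layer ReLU network with learnable channel attention, trained by regularized gradient descent, attains this risk with no logarithmic loss and no oracle for the covariate law. We also determine the minimax risk of estimators that are linear in the labels. It is the same expression with $\chi$ replaced by $2+\frac{p+4}{d-1}$. Two polynomial separations follow in explicit parameter ranges, at fixed dimension and noise level. With unlabeled data, the attention network beats every supervised estimator. Without unlabeled data, it beats every linear estimator, although the target class is a Hilbert ball for each law.

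**Index Terms:** Nonparametric Regression, Interpolation Space, Channel Attention, Heavy Tails, Minimax Optimal Rate.

## I. Introduction

Wide neural networks trained by gradient descent (GD) can be analyzed through their Neural Tangent Kernel [2]. For bounded or light-tailed covariates, they attain minimax rates over the interpolation spaces of that kernel [3], [4]. Yang and Li [1] recently obtained such rates for a two-layer network with fixed covariance-based channel attention.

Their attention matrix needs an auxiliary sample and exact evaluations of a power of the kernel operator, which depends on the unknown covariate law. As they point out, their bounds do not separate attention from vanilla networks or kernel estimators on the same target ball. This leaves three questions. What is the optimal risk without the oracle? Can attention improve on every vanilla network? Can learned attention improve on every fixed attention? We answer all three in the Euclidean model of [1], under a moment condition.

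**Existing works on channel attention and unlabeled covariates.** Cross-covariance attention was introduced in XCiT [5]. Zhai et al. [6] estimate powers of a bounded kernel from unlabeled data and prove upper bounds for the resulting regression. Our fixed attention head uses this plug-in idea. Minimax gains from unlabeled data are known under cluster assumptions [7].

**Related works on regression risk.** For bounded kernels with polynomial eigenvalue decay and fixed noise, labeled data alone give the rate attainable with a known covariate law [8], [9]. Spectral algorithms saturate when the noise vanishes [10]. Linear estimators are suboptimal on non-Hilbertian Besov balls and on sparse classes [11], [12]. Our lower bound for linear estimators uses the second-moment principle behind those results.

**Contributions.** We prove matching upper and lower bounds for all estimators (Theorem III.1) and for linear estimators (Theorem III.2). The mechanism is as follows. A covariate that is too rare to be sampled can still change the kernel operator, and so it moves the interpolation ball. The displacement is essentially a mixture of kernel sections centered at infinity, with small total mass. We compute the complexity of these mixtures, and we construct laws for which prescribed mixtures occur. Because the constraint is of $\ell_1$ type, estimating the displacement optimally requires a nonlinear method.

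The proofs adapt three known techniques: the adaptive partitions of Birman and Solomyak [13], the multiscale entropy argument of Siegel and Xu [14], and the analysis of squared parameters as a multiplicative update [15].

**Notations.** Fix $d\ge3$, $s\ge1$, $p\in(2,4]$, $B\ge1$ and $\sigma_0>0$. Our $s$ is the $s'$ of [1]. Put
$$r=\frac{s-1}2,\quad \beta=\frac{d+3}d,\quad \zeta=1-\frac2p,\quad \gamma=2+\frac{p+4}{d-1},\quad \chi=\gamma+1-2\zeta,\quad M=n+N,\quad \rho=M^{-\zeta}.$$
We write $\tilde x=(1,x)$, $q(x)=|\tilde x|$ and $\sigma(t)=\max\{t,0\}$. The uniform probability measure on $\mathbb S^{d-1}$ is $d\omega$. The zeroth power of an operator is $I$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,s,p,B,\sigma_0$, and $n$ is assumed to exceed such a constant. We write $X=O_*(b)$ if $\mathbb E|X/b|^j$ is bounded for every $j$, with a bound depending only on $j$ and these parameters. This notation respects sums, products and positive powers.

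## II. Problem Setup

Let $\mathcal P$ be the set of all laws on $\mathbb R^d$ with $\mathbb E|X|^p\le B$. No density is assumed. We observe $y_i=f^*(x_i)+w_i$ for $i\le n$, together with auxiliary covariates $x'_1,\dots,x'_N$. All covariates are i.i.d. from an unknown $P\in\mathcal P$. The noises are independent $\mathcal N(0,\sigma_0^2)$ variables, independent of the covariates.

### A. Two-Layer Neural Network

When constructing estimators, we assume $N\ge n$. Otherwise we discard $\lceil n/2\rceil$ labels and treat their covariates as auxiliary, which changes the rates only by constants. Define the truncated empirical measures
$$P_n=\frac1n\sum_{i\le n}\mathbb 1\{q(x_i)\le n^{1/p}\}\,\delta_{x_i},\qquad \hat P=\frac1N\sum_{i\le N}\mathbb 1\{q(x'_i)\le M^{1/p}\}\,\delta_{x'_i}.$$
The inner product $\langle\cdot,\cdot\rangle_n$ is the sum over the retained labeled points divided by $n$. Its norm is $\|\cdot\|_n$.

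For $W\in\mathbb R^{m\times(d+1)}$, the $m$ channels are $\phi_W(z)=\sqrt{2/m}\,\sigma(Wz)$. The entries of $W(0)$ are independent standard Gaussians. The fixed attention head is
$$\mathbf A=\hat{\mathbf \Sigma}^r+\rho\hat{\mathbf \Sigma}+\rho^rI,\qquad \hat{\mathbf \Sigma}=\int\phi_{W(0)}(\tilde x)\phi_{W(0)}(\tilde x)^\top d\hat P(x).$$

The learnable head is a signed channel covariance over directions at infinity. Take a $1/M$-net of $\mathbb S^{d-1}$ with $O(M^{d-1})$ points. Let $(\omega_j,\iota_j)_{j\le J}$ list all pairs of a net point and a sign. With $\boldsymbol\psi_j=\phi_{W(0)}((0,\omega_j))$ and gates $u\in\mathbb R^J$, set
$$\mathbf B(u)=\sum_{j:\,\boldsymbol\psi_j\ne0}\iota_ju_j^2\,\frac{\boldsymbol\psi_j\boldsymbol\psi_j^\top}{\mathbf 1^\top\boldsymbol\psi_j},\qquad\text{so that}\qquad \mathbf B(u)\mathbf 1=\sum_j\iota_ju_j^2\boldsymbol\psi_j .$$
The attention network is
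$$f(W,a,u,x)=\phi_W(\tilde x)^\top\big(\mathbf Aa+\mathbf B(u)\mathbf 1\big).\tag{1}$$

### B. Kernel and Target Function

Let $\mathcal H=L^2(\mathcal N(0,I_{d+1}))$, and let $\phi(z)\in\mathcal H$ be the function $g\mapsto\sqrt2\,\sigma(g^\top z)$. Then $\|\phi(z)\|=|z|$, and $\phi$ is positively homogeneous and $\sqrt2$-Lipschitz. Write $\phi_x=\phi(\tilde x)$. Up to a constant factor, $K(x,x')=\langle\phi_x,\phi_{x'}\rangle$ is the Euclidean kernel of [1].

For $\theta\in\mathcal H$, put $f_\theta(x)=\langle\theta,\phi_x\rangle$, $\|\theta\|_\mu=\|f_\theta\|_{L^2(\mu)}$ and $\|\theta\|_n=\|f_\theta\|_n$. The covariance of a measure $\mu$ is $\int\phi_x\otimes\phi_x\,d\mu$. We denote the covariances of $P,\hat P,P_n$ by $\Sigma,\hat\Sigma,\Sigma_n$. The target $f^*=f_{\theta^*}$ belongs to the unit ball of the interpolation space $[\mathcal H_K]^s$, namely
$$\mathcal F_s(P)=\{f_\theta:\ \theta=\Sigma^rv,\ \|v\|\le1\}.$$
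In particular, $|f^*|\le(1+B)^rq$.

### C. Minimax Risks

Define
$$\mathcal R(n,N)=\inf_{\hat f}\ \sup_{P\in\mathcal P}\ \sup_{f^*\in\mathcal F_s(P)}\mathbb E\|\hat f-f^*\|_{L^2(P)}^2 .$$
The oracle risk $\mathcal R_{\rm orc}(n)$ is defined in the same way, except that $\hat f$ may depend on $P$.

The linear risk $\mathcal R_{\rm lin}(n,N)$ restricts the infimum to $\hat f=\sum_iy_i\varphi_i$. Here the functions $\varphi_i$ may depend arbitrarily on all $M$ covariates and on independent randomness. This class contains kernel ridge regression and kernel GD with any label-independent kernel and tuning. It therefore contains the kernel limit of every network whose attention is computed from the covariates and then fixed.

## III. Main Results

### A. The Minimax Risk

Put
$$\varepsilon^2=n^{-\frac{s\beta}{s\beta+1}}+n^{-s\zeta}+n^{-\zeta}\rho^2+n^{-1}(n\rho^2)^{1/\chi}.\tag{2}$$

**Theorem III.1.** For all sufficiently large $n$ and all $N\ge0$,
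$$\mathcal R(n,N)\asymp\varepsilon^2,\qquad \mathcal R_{\rm orc}(n)\asymp n^{-\frac{s\beta}{s\beta+1}}+n^{-s\zeta}.$$
There is a constant $c_1$ such that, if $m\ge M^{c_1}$ and $0<\eta\le M^{-c_1}$, the output $\hat f$ of Algorithm 1 satisfies $\mathbb E\|\hat f-f^*\|_{L^2(P)}^2\lesssim\varepsilon^2$ for every $P\in\mathcal P$ and $f^*\in\mathcal F_s(P)$.

**Technical roadmap.** The first term of (2) is the light-tailed rate. The second comes from regions that contain no labeled point. The last two measure the displacement of the target by unsampled covariates, in regions without labels and with labels, respectively. Section V gives the steps of the upper bound. Appendix C proves a lower bound for each term.

### B. Fixed Attention and Linear Estimators

Let $\varepsilon_{\rm lin}^2$ be (2) with $\gamma$ in place of $\chi$. Note that $\gamma<\chi$ when $p<4$.

**Theorem III.2.** For all sufficiently large $n$ and all $N\ge0$, $\mathcal R_{\rm lin}(n,N)\asymp\varepsilon_{\rm lin}^2$. The rate is attained by ridge regression with a fixed attention operator computed from the covariates.

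**Technical roadmap.** The lower bound hides one rare covariate in a random direction. A linear estimator then pays variance in every direction that the covariate could occupy. The upper bound replaces the learnable head by a projection onto a space of interpolants.

**Corollary III.3.**

(a) If $p=4$ and $s\ge2$, the network attains the light-tailed rate $n^{-s\beta/(s\beta+1)}$ with $N=0$.

(b) If $s>3$ and $\zeta\le\beta/(s\beta+1)$, then $\mathcal R(n,N)\asymp n^{-s\zeta}+n^{-\zeta}M^{-2\zeta}$. Every supervised estimator, including every vanilla network, has worst-case risk $\gtrsim n^{-3\zeta}$. The oracle rate $n^{-s\zeta}$ is attainable if and only if $N\gtrsim n^{(s-1)/2}$.

(c) If $3\le p<4$ and $s\beta+1>\chi/(1-2\zeta)$, then
$$\mathcal R_{\rm orc}(n)\asymp n^{-1+\frac1{s\beta+1}},\qquad \mathcal R(n,0)\asymp n^{-1+\frac{1-2\zeta}\chi},\qquad \mathcal R_{\rm lin}(n,0)\asymp n^{-1+\frac{1-2\zeta}\gamma}.$$
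These three exponents are strictly increasing.

*Proof.* Part (a) follows by substitution. In (b), the first term of (2) is at most the second. Since $\chi\ge1+\beta$, the fourth term is at most
$$n^{-1}+(n^{-\zeta}\rho^2)^{\frac1{1+\beta}}(n^{\zeta/\beta-1})^{\frac\beta{1+\beta}}\lesssim n^{-\zeta}\rho^2+n^{-s\zeta}.$$
In (c), $\zeta\ge1/3$ and the hypothesis forces $s>3$. The second and third terms are therefore at most $1/n$, and the fourth exceeds the first. ∎

**Comparison with existing regression risk bounds.** Optimizing the Euclidean tail bound of [1] under $p$ moments gives $n^{-\zeta s\beta/(s\beta+1)}$, with the oracle. Their sub-Gaussian bound is $(\log n)\,n^{-s\beta/(s\beta+1)}$. Corollary III.3(a) needs only four moments, and it removes the logarithm, the oracle and the auxiliary sample. Table I gives an example.

**Table I.** The exponent $e$ of the risk $n^{-e}$ for $d=5$ and $s=10$.

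| $p$ | Bound of [1], with oracle | Best linear, $N=0$ | Network (1), $N=0$ | Network (1), large $N$ |
|---|---|---|---|---|
| $20/9$ | $8/85$ | $3/10$ | $3/10$ | $16/17$ |
| $3$ | $16/51$ | $41/45$ | $45/49$ | $16/17$ |
| $4$ | $8/17$ | $16/17$ | $16/17$ | $16/17$ |

**Scope.** The results concern statistical risk. Our width and running time are polynomial for fixed $d$ and $s$, with unoptimized exponents that are larger than those in [1]. Training uses explicit regularization and knowledge of $s$ and $p$. The lower bounds are worst-case statements over $\mathcal P$, which includes laws with atoms.

## IV. Training by Gradient Descent

Put $k=\lceil n\varepsilon^2\rceil$ and $\rho_k=\rho k^\zeta$. The training objective is
$$\mathcal L(W,a,u)=\|f(W,a,u,\cdot)-y\|_n^2+\varepsilon^2\Big(|a|^2+\frac{|u|^4}{\rho_k^2}+\frac{|\mathbf B(u)\mathbf 1|^2}{\rho^2}\Big).$$

**Algorithm 1.**

1. Initialize $a(0)=0$ and $u_j(0)=J^{-1/2}$, and set $T=\lceil M^3/\eta\rceil$.
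2. Perform $T$ simultaneous updates $(W,a,u)\leftarrow(W,a,u)-\eta\nabla\mathcal L$, with $\sigma'(0)=1$.
3. Select the iterate $t<T$ with the smallest objective. Return its function, clipped to $\pm(1+B)^rq(x)$.

## V. Roadmap of Proofs

The first result describes the kernel sections at infinity, $\psi_\omega=\phi((0,\omega))$. Let $\mathcal B$ be their closed absolutely convex hull. Let $e_l(\mathcal G)$ be the infimum of the radii for which $2^l$ balls cover $\mathcal G$.

**Theorem V.1.** Let $\mu$ be a finite measure with $\Gamma=1+\int q^p\,d\mu<\infty$.

(a) For every integer $j\ge1$ there are $O(j)$ directions $\bar\omega_i$ and functions $l_i$, with $\sum_i|l_i|\lesssim1$, such that $I_j\psi_\omega=\sum_il_i(\omega)\psi_{\bar\omega_i}$ satisfies
$$\sup_\omega\|\psi_\omega-I_j\psi_\omega\|_\mu^2\lesssim\Gamma j^{1-\gamma}.$$

(b) In the seminorm $\|\cdot\|_\mu$, we have $e_l(\mathcal B)^2\lesssim\Gamma l^{-\gamma}$ for all $l\ge1$.

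We next pass to infinite width, where $\nu_j$ stands for $u_j^2$. For $\vartheta=(a,\nu)\in\mathcal H\times\mathbb R^J$, define
$$A=\hat\Sigma^r+\rho\hat\Sigma+\rho^rI,\qquad \xi(\nu)=\sum_j\iota_j\nu_j\psi_{\omega_j},\qquad \theta(\vartheta)=Aa+\xi(\nu),$$
$$\Omega(\vartheta)^2=\|a\|^2+\frac{\|\nu\|_1^2}{\rho_k^2}+\frac{\|\xi(\nu)\|^2}{\rho^2},\qquad F(\vartheta)=\|f_{\theta(\vartheta)}-y\|_n^2+\varepsilon^2\Omega(\vartheta)^2 .$$
The next three results show that the two heads represent the target, that near-minimizers of $F$ generalize, and that GD finds one.

**Theorem V.2.** There is $\vartheta_\circ=(a_\circ,\nu_\circ)$ with $\nu_\circ\ge0$ such that
$$\Omega(\vartheta_\circ)=O_*(1),\qquad\|\theta^*-Aa_\circ\|=O_*(\rho),\qquad\|\theta(\vartheta_\circ)-\theta^*\|_n=O_*(\varepsilon).$$

**Theorem V.3.** Fix a constant $C$. The supremum of $\|\theta(\vartheta)-\theta^*\|_P$ over all $\vartheta$ with $F(\vartheta)\le F(\vartheta_\circ)+C\varepsilon^2$ is $O_*(\varepsilon)$.

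**Theorem V.4.** Under the conditions of Theorem III.1, with probability $1-O(1/M)$ there is $\vartheta$ such that $F(\vartheta)\le F(\vartheta_\circ)+O(\varepsilon^2)$ and the iterate selected by Algorithm 1 differs from $f_{\theta(\vartheta)}$ by at most $q/M$ everywhere.

## VI. Conclusion

Under a moment bound of order $p\in(2,4]$, the minimax risk over ReLU interpolation balls is given by (2), and a finite attention network attains it. The formula shows exactly how many auxiliary covariates replace the oracle of [1]. It also identifies the regimes in which attention improves on all supervised learning, and those in which fixed attention cannot be optimal in the kernel limit.

## Appendix A. Mathematical Tools

**(T1) Eigenvalues.** The covariance of any finite measure $\mu$ satisfies $\lambda_j\lesssim j^{-\beta}\int q^2d\mu$ [1, Appendix F]. Under the uniform law on $\mathbb S^{D-1}$, the ReLU kernel has eigenvalue $\asymp\ell^{-(D+2)}$ on harmonics of even degree $\ell\ge2$ [16, Appendix D].

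**(T2) Powers.** For positive compact operators $S,S'$ and $0<t\le1$, we have $\|S^t-S'^t\|\le\|S-S'\|^t$ [17, Theorem X.1.1]. For $t\ge1$, [1, Appendix G] gives
$$\|S^t-S'^t\|_{\rm HS}\le t\max\{\|S\|,\|S'\|\}^{t-1}\|S-S'\|_{\rm HS}.$$

**(T3) Moments.** Suppose independent Hilbert-space vectors satisfy $\|Z_i\|\lesssim b$ and $\mathbb E\|\sum_iZ_i\|\lesssim b$. Then $\|\sum_iZ_i\|=O_*(b)$ [18, Theorem 6.20].

**(T4) Covariance comparison.** Let $\|Z\|^2\le b$ and $S=\mathbb E\,Z\otimes Z$, and let $S_n$ be the empirical version from $n$ copies. For $\lambda>0$,
$$\Pr\{S\not\preceq2S_n+\lambda I\}\lesssim(1+\operatorname{tr}S/\lambda)\,e^{-n\lambda/(10b)}.$$
This is the intrinsic-dimension Bernstein inequality [19], applied to $(S+\lambda)^{-1/2}(S-S_n)(S+\lambda)^{-1/2}$ at level $1/2$.

**(T5) Entropy** [20]. An ellipsoid with semi-axes at most $j^{-t}$ has $e_l\lesssim_t l^{-t}$. The absolutely convex hull of $D$ vectors in a Hilbert unit ball has
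$$e_l\lesssim\sqrt{\log(1+D/l)/l}\quad(1\le l\le D),\qquad e_l\lesssim D^{-1/2}2^{-l/D}\quad(l\ge D).$$
Also $e_{l+l'}(\mathcal G+\mathcal G')\le e_l(\mathcal G)+e_{l'}(\mathcal G')$.

**(T6) Chaining** [18, Chapter 11]. Conditionally on the covariates, with entropy measured in $\|\cdot\|_n$,
$$\sup_{\theta\in\mathcal G}|\langle w,f_\theta\rangle_n|=O_*\Big(n^{-1/2}\Big[\sup_{\mathcal G}\|\theta\|_n+\sum_{i\ge0}2^{i/2}e_{2^i}(\mathcal G)\Big]\Big).$$

**(T7) Fano's inequality** [21]. Suppose at least $e^D$ hypotheses, $D\ge4$, are $b$-separated in a seminorm and have pairwise Kullback–Leibler (KL) divergence at most $D/4$. Then the minimax squared error is at least $b^2/8$.

## Appendix B. Proofs of the Upper Bounds

The function $\chi-1=\frac4p+\frac{p+4}{d-1}$ is convex in $p$. For $d\ge3$ it is at most $3\beta$ at $p=2$ and at $p=4$. Hence $\chi\le1+3\beta$.

The definition of $k$ gives $k^{-\beta}\le\varepsilon^{2/s}$ and $\rho^2k^{1-\chi}\le k/n\le2\varepsilon^2$. Also $\rho\le n^{-\zeta}\le\varepsilon^{2/s}$. Therefore
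$$k^{-s\beta}+\rho^2k^{-3\beta}+\rho^{2r}k^{-\beta}+\rho_k^2k^{-\gamma}+k/n\lesssim\varepsilon^2.\tag{3}$$
We also use $M^{-1/2}\le\min\{\rho,\varepsilon\}$, $\rho_k\lesssim1$ and $\rho_k/\sqrt k\le\rho$.

### A. Covariance Estimates

**Lemma B.1.** Let $G$ be a Hilbert-space-valued function, independent of the auxiliary sample, with $\|G\|\lesssim q^2$. For $0<\tau\le M^{1/p}$,
$$\Big\|\int_{q\le\tau}G\,d(P-\hat P)\Big\|=O_*\Big(\sqrt{\tau^{4-p}/M}\Big),\qquad\int_{q>\tau}q^2\,d(P+\hat P)=O_*(\tau^{2-p}).\tag{4}$$
Consequently $\|\int G\,d(P-\hat P)\|=O_*(\rho)$ and $\|\Sigma-\hat\Sigma\|_{\rm HS}=O_*(\rho)$. Moreover, $\int q^p\,d(P_n+\hat P)=O_*(1)$, and there is a positive $\lambda=O_*(n^{-\zeta})$ such that
$$\Sigma\preceq2\Sigma_n+\tfrac\lambda2I,\qquad\hat\Sigma\preceq2\Sigma_n+\tfrac\lambda2I.\tag{5}$$

*Proof.* The first integral in (4) is centered and has second moment $\lesssim\tau^{4-p}/M$. Its summands have norm $\lesssim\tau^2/M\le\sqrt{\tau^{4-p}/M}$. The second integral has mean $\lesssim\tau^{2-p}$ and summands $\lesssim\rho\le\tau^{2-p}$. Thus (T3) gives (4). The two consequences follow by taking $\tau=M^{1/p}$. The sums defining the $p$-th moments have bounded means and bounded summands, so (T3) applies to them too.

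For (5), the region $q>n^{1/p}$ contributes trace $O(n^{-\zeta})$ to $\Sigma$. Split the rest into the layers $2^{-j-1}<qn^{-1/p}\le2^{-j}$, $j\ge0$. On layer $j$ we have $\|\phi_x\|^2/n\le4^{-j}n^{-\zeta}$, and its covariance has trace $\lesssim4^jn^{-\zeta}$.

For $t\ge1$, apply (T4) to layer $j$ at level $t2^{-j}n^{-\zeta}$ and sum over $j$. This gives $\Sigma\preceq2\Sigma_n+O(tn^{-\zeta})I$, except with probability
$$\lesssim\sum_j8^je^{-t2^j/10}\lesssim e^{-t/20}.$$
Since $\|\Sigma-\hat\Sigma\|=O_*(\rho)$ and $\rho\le n^{-\zeta}$, both inequalities in (5) follow. ∎

### B. Proof of Theorem V.1

*Step 1: derivatives of the kernel.* By homogeneity we may parametrize directions by points $y$ on the boundary of $[-1,1]^d$, and write $\psi_y=\phi((0,y))$. This changes all coefficients by bounded factors.

Fix $x$, and put $z=\tilde x/q(x)$ and $H(y)=\langle\phi(z),\psi_y\rangle$. Let $t=z^\top(0,y)$, and let $\Delta$ be the distance from $(0,y)$ to the line $\mathbb Rz$. Then
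$$\Delta^2=|y|^2-(x^\top y)^2/q^2\ge q^{-2}.$$
For $\Delta\le1/2$ we have $|t|\ge\sqrt3/2$, and the arc-cosine formula gives
$$H=\sigma(t)+\frac1\pi\Big(\Delta-|t|\arctan\frac\Delta{|t|}\Big)=\sigma(t)+\frac{\Delta^3}{\pi t^2}\sum_{i\ge0}\frac{(-\Delta^2/t^2)^i}{2i+3}.$$
Here $\sigma(t)$ is locally linear, $\Delta$ is the norm of a linear function of $y$, and the factor multiplying $\Delta^3$ has bounded derivatives. For $\Delta\ge1/2$, $H$ itself has bounded derivatives. Thus $|\nabla^iH|\lesssim\Delta^{3-i}$ for $3\le i\le d+3$.

*Step 2: interpolation.* Let $Q$ be a dyadic cube of side $h$ in a face of $[-1,1]^d$, and put $\Delta_Q=\min_Q\Delta$. Let $I_Q$ be tensor-product Lagrange interpolation of degree $d+2$ on $Q$. Taylor's theorem at orders $3$ and $d+3$ gives
$$\sup_Q|H-I_QH|\lesssim h^3(1+\Delta_Q/h)^{-d}.$$

For $i\ge1$, at most $O(i^{d-1})$ cubes of side $h$ have $\Delta_Q\le ih$, because they contain points within $ih$ of the line $\mathbb Rx$. Hence $\sum_Q(1+\Delta_Q/h)^{-(2d-2)}\lesssim1$. Since $\Delta_Q\ge1/q$,
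$$\sum_Q(1+\Delta_Q/h)^{-2d}\lesssim\min\{1,qh\}^2\le(qh)^{p-2}.$$
Put $E(Q)=\sup_{y\in Q}\|\psi_y-I_Q\psi_y\|_\mu^2$. Multiplying the last display by $q^2h^6$ and integrating gives
$$\sum_{Q\text{ of side }h}E(Q)\lesssim\Gamma h^{p+4}.\tag{6}$$

Start with all cubes of side $h_0\asymp j^{-1/(d-1)}$, and subdivide a cube whenever $E(Q)>\Gamma j^{1-\gamma}$. This threshold has order $\Gamma h_0^{p+4}/j$. By (6), at most $O(j(h/h_0)^{p+4})$ cubes of side $h$ are subdivided. The process therefore ends with $O(j)$ cubes. Interpolating on these cubes proves (a).

*Step 3: entropy.* Expand
$$\psi_\omega=I_1\psi_\omega+\sum_{i\ge1}(I_{2^i}-I_{2^{i-1}})\psi_\omega .$$
The common refinement of the two dyadic partitions in the $i$-th term has $O(2^i)$ cells. On each cell, that term lies in a fixed space of bounded dimension and has seminorm $\lesssim\sqrt\Gamma\,2^{i(1-\gamma)/2}$.

Choose an orthonormal basis of each of these spaces. It follows that $\mathcal B$ is contained in the closure of $\sum_{i\ge0}\mathcal B_i$, where $\mathcal B_i$ is the absolutely convex hull of $D_i\asymp2^i$ vectors of seminorm $\lesssim\sqrt\Gamma\,2^{i(1-\gamma)/2}$.

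Fix $i_0\ge0$. Take $n_i=\lceil\gamma(i_0-i+1)\rceil D_i$ for $i\le i_0$, and $n_i=\lfloor2^{i_0}/(i-i_0)^2\rfloor$ for $i>i_0$. By (T5), or by the radius bound when $n_i=0$,
$$\frac{e_{n_i}(\mathcal B_i)}{\sqrt\Gamma}\lesssim\begin{cases}2^{-i\gamma/2}\,2^{-\gamma(i_0-i)},&i\le i_0,\\2^{i(1-\gamma)/2}\,2^{-i_0/2}(i-i_0)^2,&i>i_0.\end{cases}$$
These bounds sum to $O(2^{-i_0\gamma/2})$, while $\sum_in_i\lesssim2^{i_0}$. This proves (b). ∎

### C. Proof of Theorem V.2

Write $\theta^*=\Sigma^rv$. If $r<1$, then (T2) gives $\|\theta^*-\hat\Sigma^rv\|=O_*(\rho^r)$. Both $A^{-1}\hat\Sigma^r$ and $\rho^rA^{-1}$ are contractions. We may therefore take $a_\circ=A^{-1}\theta^*$ and $\nu_\circ=0$.

Now let $r\ge1$, and put $h=\Sigma^{r-1}v$ and $\xi^*=(\Sigma-\hat\Sigma)h$. Then $\|\xi^*\|=O_*(\rho)$ and
$$\theta^*-\xi^*=\hat\Sigma^rv+\hat\Sigma(\Sigma^{r-1}-\hat\Sigma^{r-1})v.$$
By (T2), the difference of powers has norm $O_*(\rho^{\min\{1,r-1\}})$. The operator $\rho^{\min\{1,r-1\}}A^{-1}\hat\Sigma$ is a contraction, since $\rho^{r-1}t\le t^r+\rho^r$ for $t\ge0$. Thus $a_\circ=A^{-1}(\theta^*-\xi^*)$ has norm $O_*(1)$.

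It remains to approximate $\xi^*=\int\phi_xf_h(x)\,d(P-\hat P)$, where $|f_h|\lesssim q$. Put $\tau=(M/k)^{1/p}$, so that $\tau^{2-p}=\rho_k$ and $\tau^{4-p}/M=\rho_k^2/k$. Decompose $\xi^*=\xi_1+\xi_2+\xi_3$, where
$$\xi_1=\int\big(\phi_x-|x|\psi_{x/|x|}\big)f_h\,d(P-\hat P),\qquad\xi_2=\int_{q\le\tau}|x|\psi_{x/|x|}f_h\,d(P-\hat P),$$
and $\xi_3$ is the second integral taken over $q>\tau$.

*The term $\xi_1$.* Its integrand has norm $\lesssim q$, because $\phi$ is Lipschitz. Its variance is therefore $O(1/M)$. Its bias and its summands are $O(M^{1/p-1})$. Hence $\|\xi_1\|=O_*(M^{-1/2})$. The same bound holds for $\|\xi_1\|_n$, since $\|\Sigma_n\|=O_*(1)$.

*The term $\xi_2$.* Apply Theorem V.1(a) with $\mu=P_n$ and $j=k$. The interpolant is independent of the auxiliary sample. Let $\bar\xi_2=\sum_ic_i\psi_{\bar\omega_i}$ be obtained from $\xi_2$ by replacing $\psi$ with $I_k\psi$. Conditionally on $P_n$, apply the first bound in (4) in $L^2(P_n)$, in $\mathcal H$, and in the Euclidean space of coefficients. This gives
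$$\|\xi_2-\bar\xi_2\|_n=O_*(\rho_kk^{-\gamma/2}),\qquad\|\xi_2\|+\|\bar\xi_2\|+|c|=O_*(\rho_k/\sqrt k).$$
There are $O(k)$ coefficients, so $\|c\|_1=O_*(\rho_k)$.

*The term $\xi_3$.* By the second bound in (4), $\xi_3$ is a mixture of the $\psi_\omega$ with total variation $O_*(\rho_k)$. Also $\|\xi_3\|=\|\xi^*-\xi_1-\xi_2\|=O_*(\rho)$.

Thus $\bar\xi_2+\xi_3$ is a mixture with total variation $O_*(\rho_k)$ and norm $O_*(\rho)$. By (3), it is within $O_*(\varepsilon)$ of $\xi^*$ in $\|\cdot\|_n$. Move each direction to its nearest net point, which changes the mixture by $O_*(1/M)$ in $\mathcal H$. The positive and negative parts of the resulting weights define $\nu_\circ$. ∎

### D. Proof of Theorem V.3

*Step 1: empirical error.* Put $|||\vartheta|||^2=\|\theta(\vartheta)\|_n^2+\varepsilon^2\Omega(\vartheta)^2$ and $\mathcal G=\{\theta(\vartheta):|||\vartheta|||\le\varepsilon\}$. If $U$ is the unit ball of $\mathcal H$, then
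$$\mathcal G\subset\hat\Sigma^rU+\rho\hat\Sigma U+\rho^rU+\rho_k\mathcal B.$$
In $\|\cdot\|_n$, the semi-axes of $\hat\Sigma^tU$ are the singular values of $\Sigma_n^{1/2}\hat\Sigma^t$. Apply (T1) to both empirical measures. The product inequality for singular values bounds the $j$-th semi-axis by $O_*(1)\,j^{-(2t+1)\beta/2}$.

Now (T5), Theorem V.1(b) and (3) give, simultaneously for all $l\ge k$,
$$e_l(\mathcal G)\le O_*(1)\big(l^{-s\beta/2}+\rho\,l^{-3\beta/2}+\rho^rl^{-\beta/2}+\rho_kl^{-\gamma/2}\big)\le O_*(\varepsilon)(k/l)^{\beta/2}.\tag{7}$$
For $l<k$ we use $e_l(\mathcal G)\le\varepsilon$. Since $\beta>1$, (T6) yields
$$Z:=\varepsilon^{-1}\sup_{\theta\in\mathcal G}|\langle w,f_\theta\rangle_n|=O_*(\sqrt{k/n})=O_*(\varepsilon).$$

Let $D(\vartheta)^2=\|\theta(\vartheta)-\theta^*\|_n^2+\varepsilon^2\Omega(\vartheta)^2$. Then $|||\vartheta-\vartheta_\circ|||\le D(\vartheta)+D(\vartheta_\circ)$. Expanding the hypothesis on $F$ gives
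$$D(\vartheta)^2\le D(\vartheta_\circ)^2+2Z\big(D(\vartheta)+D(\vartheta_\circ)\big)+C\varepsilon^2 .$$
Theorem V.2 gives $D(\vartheta_\circ)=O_*(\varepsilon)$. Hence $D(\vartheta)=O_*(\varepsilon)$, uniformly in $\vartheta$.

*Step 2: population error.* Let $\Delta=\theta(\vartheta)-\theta^*$. Step 1 and Theorem V.2 show that
$$\|\Delta\|_n=O_*(\varepsilon),\qquad\|a-a_\circ\|=O_*(1),\qquad\|\Delta-A(a-a_\circ)\|=O_*(\rho).$$
Take $\lambda$ from (5), and let $\Pi$ be the spectral projection of $\hat\Sigma$ onto $[0,\lambda]$. Since $\|\Pi A\|\le\lambda^r+\rho\lambda+\rho^r$, we have $\|\Pi\Delta\|=O_*(n^{-r\zeta}+\rho)$. By (5),
$$\lambda\|\Delta\|^2\le\langle\Delta,\hat\Sigma\Delta\rangle+\lambda\|\Pi\Delta\|^2\le2\|\Delta\|_n^2+\tfrac\lambda2\|\Delta\|^2+\lambda\|\Pi\Delta\|^2 .$$
Rearranging and applying (5) once more gives
$$\|\Delta\|_P^2\le2\|\Delta\|_n^2+\tfrac\lambda2\|\Delta\|^2\le4\|\Delta\|_n^2+\lambda\|\Pi\Delta\|^2=O_*\big(\varepsilon^2+n^{-s\zeta}+n^{-\zeta}\rho^2\big)=O_*(\varepsilon^2).\qquad∎$$

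### E. Proof of Theorem V.4

*Step 1: embedding the channels.* Let $\delta=M^{-c_2}$, with $c_2$ chosen below. Take a $\delta/20$-net $(z_i)$ of $\mathbb S^d$ with $D\lesssim\delta^{-d}$ points. Let $G_m$ and $G$ be the Gram matrices of $(\phi_{W(0)}(z_i))$ and $(\phi(z_i))$. Then $\mathbb E\|G_m-G\|_F^2\le6D^2/m$.

For large $c_1$, Chebyshev's inequality and (T2) give
$$\|G_m^{1/2}-G^{1/2}\|\le\delta/2,\qquad\|W(0)\|\le2\sqrt m$$
with probability $1-O(1/M)$. The two families of features are isometric to the columns of $G_m^{1/2}$ and $G^{1/2}$. Hence there is a linear isometric embedding $\mathbb R^m\subset\mathcal H$ under which corresponding features are $\delta/2$-close. Both feature maps are $3$-Lipschitz, so
$$\sup_{|z|=1}\|\phi_{W(0)}(z)-\phi(z)\|\le\delta .$$

We also restrict to the event that $\|y\|_n$, $\Omega(\vartheta_\circ)$ and $F(\vartheta_\circ)$ are at most $M$. These quantities are $O_*(1)$, so the event fails with probability $O(1/M)$.

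Extend $\hat{\mathbf\Sigma}$ by zero to $\mathcal H$, and define $\mathbf A$ there by the same formula. In the variables $\vartheta=(a,\nu)$ with $\nu_j=u_j^2$, the objective $\mathcal L(W,\cdot)$ is convex on $\mathcal H\times\mathbb R_+^J$. Its $a$-gradient lies in $\mathbb R^m$ whenever $a$ does, so the iterates are unchanged.

Call $(W,\vartheta)$ *regular* if
$$\sup_{|z|=1}\|\phi_W(z)-\phi(z)\|\le2\delta,\qquad\|a\|+\|\nu\|_1\le M^6 .$$
Every retained covariate has $q^2\le M$, so $\|\hat{\mathbf\Sigma}-\hat\Sigma\|_{\rm HS}\le3M\delta$. Also $\rho_k^{-2}\le\rho^{-2}\le M$. By (T2), a sufficiently large $c_2$ therefore gives, at all regular points,
$$|\mathcal L(W,\vartheta)-F(\vartheta)|\le1/M\le\varepsilon^2,\qquad|f(W,a,u,x)-f_{\theta(\vartheta)}(x)|\le q(x)/M.\tag{8}$$
Direct differentiation gives a constant $c_3$ such that, at all regular points,
$$\|\nabla_a\mathcal L\|+\|\nabla_\nu\mathcal L\|_\infty+\sqrt m\,\|\nabla_W\mathcal L\|_F\le M^{c_3}.\tag{9}$$

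*Step 2: a potential for GD.* Let $g=(g^a,g^\nu)$ be the $\vartheta$-gradient at time $t$. The updates read
$$a_{t+1}=a_t-\eta g^a,\qquad\nu_{t+1,j}=\nu_{t,j}(1-2\eta g_j^\nu)^2 .$$
Define
$$V_t=\frac12\|a_t-a_\circ\|^2+\frac14\sum_j\Big(\nu_{\circ j}\log\frac{\nu_{\circ j}}{\nu_{t,j}}-\nu_{\circ j}+\nu_{t,j}\Big)\ge0.$$
Then $V_0\lesssim M^2$. The inequality $x\log(x/y)-x+y\ge y/2-x\log2$ gives $\|\nu_t\|_1\le8V_t+2\|\nu_\circ\|_1$.

Suppose the iterate at time $t$ is regular. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we get
$$V_{t+1}-V_t\le-\eta\langle g,\vartheta_t-\vartheta_\circ\rangle+\eta^2\Big(\tfrac12\|g^a\|^2+\|g^\nu\|_\infty^2\big(\|\nu_t\|_1+2\|\nu_\circ\|_1\big)\Big).$$
For large $c_1$, the last term is at most $\eta\varepsilon^2$ by (9). Convexity and (8) then give
$$V_{t+1}-V_t\le\eta\big(F(\vartheta_\circ)+2\varepsilon^2-\mathcal L(W(t),\vartheta_t)\big).\tag{10}$$

The initial iterate is regular. If all iterates through time $t<T$ are regular, then (10) gives $V_{t+1}\lesssim M^4$. By (9), the features of a unit vector have moved by at most
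$$\sqrt{2/m}\,\|W(t+1)-W(0)\|_F\le3M^{c_3+3}/m\le\delta.$$
Hence the iterate at time $t+1$ is regular. By induction, (10) holds for all $t<T$. Summing it gives
$$\min_{t<T}\mathcal L(W(t),\vartheta_t)\le F(\vartheta_\circ)+2\varepsilon^2+V_0/M^3\le F(\vartheta_\circ)+O(\varepsilon^2).$$
Applying (8) at the selected iterate completes the proof. ∎

### F. Completion of the Upper Bounds

*Theorem III.1.* On the event of Theorem V.4, Theorem V.3 bounds the error by an $O_*(\varepsilon)$ variable. Clipping cannot increase the error. It also bounds the error by a constant on the complementary event, which has probability $O(1/M)\lesssim\varepsilon^2$.

If $P$ is known, arbitrarily many auxiliary covariates can be simulated. Letting $N\to\infty$ in (2) gives the upper bound for $\mathcal R_{\rm orc}$.

*Theorem III.2.* Use $\varepsilon_{\rm lin}$ in place of $\varepsilon$, including in the definition of $k$. Then (3) holds with $\rho^2k^{1-\gamma}$ in place of $\rho_k^2k^{-\gamma}$. Let $\mathcal V$ be the span of the $O(k)$ vectors $\psi_{\bar\omega_i}$ from Theorem V.1(a) with $\mu=P_n$. Minimize
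$$\|f_{Aa+\xi}-y\|_n^2+\varepsilon_{\rm lin}^2\big(\|a\|^2+\|\xi\|^2/\rho^2\big)\qquad\text{over }a\in\mathcal H,\ \xi\in\mathcal V.$$
This is ridge regression with the fixed attention $(A^2+\rho^2\Pi_{\mathcal V})^{1/2}$, where $\Pi_{\mathcal V}$ projects onto $\mathcal V$. It is linear in $y$.

Keep $a_\circ$ from Theorem V.2. If $r<1$, take $\xi_\circ=0$. Otherwise take
$$\xi_\circ=\int|x|\,I_k\psi_{x/|x|}\,f_h\,d(P-\hat P)\in\mathcal V.$$
Lemma B.1 gives $\|\xi_\circ\|=O_*(\rho)$ and
$$\|\xi_2+\xi_3-\xi_\circ\|_n=O_*(\rho k^{(1-\gamma)/2})=O_*(\varepsilon_{\rm lin}).$$
So the conclusions of Theorem V.2 hold for this estimator.

The final bound in (7) holds as well. For $l\ge k$, cover the sum of the three ellipsoids by $2^l$ balls of radius $\Gamma'\varepsilon_{\rm lin}(k/l)^{\beta/2}$, where $1\le\Gamma'=O_*(1)$. Given a center, the $\mathcal V$-component of an element of $\mathcal G$ lies in a ball of radius $2\Gamma'\varepsilon_{\rm lin}$ and dimension $O(k)$. This ball is covered by $2^{O(l)}$ balls of the smaller radius. The rest of the proof of Theorem V.3 applies unchanged. ∎

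## Appendix C. Proofs of the Lower Bounds

### A. The Two Terms with a Known Law

Let $P$ be uniform on the unit ball. The image of $q^2P$ under $x\mapsto\tilde x/q$ has density bounded below on a cap of $\mathbb S^d$. Finitely many rotations of this cap cover the sphere. Thus the covariance of the uniform spherical law is dominated by a constant times a finite sum of unitary conjugates of $\Sigma$. Weyl's inequality and (T1) give $\lambda_j(\Sigma)\gtrsim j^{-\beta}$.

With $D=\lceil n^{1/(s\beta+1)}\rceil$, the class $\mathcal F_s(P)$ therefore contains a $D$-dimensional $L^2(P)$-ball of radius $c\sqrt{D/n}$ for small $c>0$. This ball contains $3^D$ points separated by a third of its radius. Their pairwise KL divergences are $O(c^2D)$. By (T7), the risk is $\gtrsim D/n$, which is the first term of (2).

Next let $P=(1-\frac1{2n})\delta_0+\frac1{2n}\delta_{x_*}$ with $|x_*|=n^{1/p}$. The kernel operator on the two-dimensional space $L^2(P)$ has bounded trace and determinant $\gtrsim n^{-\zeta}$. Hence $\lambda_2\gtrsim n^{-\zeta}$.

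The two functions $\pm f$ with $f(0)=0$ and $\|f\|_{L^2(P)}^2=\lambda_2^s$ belong to $\mathcal F_s(P)$. They are indistinguishable when all labeled covariates equal $0$, which has probability at least $1/2$. This gives the second term. Both bounds hold with $P$ known.

### B. Laws with a Prescribed Eigenfunction

Put $\psi_\omega^t=\phi((t,\omega))$, so that $\phi_{R\omega}=R\psi_\omega^{1/R}$. The kernel $\langle\psi_\omega^t,\psi_{\omega'}^{t'}\rangle$ depends only on $\omega^\top\omega'$. It therefore acts on harmonics of degree $\ell$ as a scalar $\kappa_\ell(t,t')$.

**Lemma C.1.** There is $c_0\in(0,1)$ such that $\kappa_\ell(t,t')\asymp\ell^{-(d+2)}$ for all even $\ell\ge2$ and $0\le t,t'\le c_0/\ell$.

*Proof.* For a harmonic $Y$ of degree $\ell$ and unit norm, put $v_Y(t)=\int\psi_\omega^tY(\omega)\,d\omega$. Then $\kappa_\ell(t,t')=\langle v_Y(t),v_Y(t')\rangle$, and (T1) gives $\|v_Y(0)\|^2\asymp\ell^{-(d+2)}$.

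By the Funk–Hecke formula, the integral of $Y$ over the cap $\{\omega:e^\top\omega>b\}$ is a dimensional constant times
$$Y(e)\,(1-b^2)^{(d-1)/2}\,C_{\ell-1}^{d/2}(b)\big/C_{\ell-1}^{d/2}(1),$$
where $C_{\ell-1}^{d/2}$ is the Gegenbauer polynomial. The ratio is $O\big((\ell\sqrt{1-b^2})^{-d/2}\big)$ [22, Section 7.33]. Hence the integral is $O(\ell^{-d/2}|Y(e)|)$, uniformly in $b$.

At $g=(g_0,g')$, the $t$-derivative of $v_Y(t)(g)$ is $\sqrt2g_0$ times such an integral, with $e=g'/|g'|$. Therefore $\|v_Y(t)-v_Y(0)\|\lesssim t\ell^{-d/2}$. For $t\le c_0/\ell$ this is at most $\|v_Y(0)\|/4$, which proves the claim. ∎

Fix a small constant $\alpha>0$ and radii $1\le R\le\tau$. Put
$$t=1/R,\qquad t'=1/\tau,\qquad b_1=\alpha R^{2-p},\qquad b_2=\alpha\tau^{2-p}.$$
Constants in the next lemma do not depend on $\alpha$.

**Lemma C.2.** There is a linear map $\nu\mapsto f_\nu$ on signed measures on $\mathbb S^{d-1}$ with the following properties.

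(a) For every probability measure $\nu$, we have $f_\nu\in\mathcal F_s(P_\nu)$ for a law $P_\nu\in\mathcal P$. This law is the normalization of the sum of three components:

- the unit mass at $0$;
- an *inner* component $\alpha R^{-p}d\omega$, placed on the sphere of radius $R$;
- an *outer* component $\alpha\tau^{-p}h_\nu^{-1}d\nu$, placed on the sphere of radius $\tau$, where $1/20\le h_\nu\le3$.

(b) If $Y$ is a harmonic of even degree $\ell$ with $2\le\ell\le c_0R$, then the measure $Y\,d\omega$ is mapped to a function $f_Y$ with
$$f_Y(0)=0,\qquad f_Y(R\omega)=R\Lambda_\ell Y(\omega),\qquad f_Y(\tau\omega)=\tau\Lambda'_\ell Y(\omega),$$
where $\Lambda_\ell\asymp\Lambda'_\ell\asymp b_2\ell^{-(d+2)}$.

(c) The value $f_{\delta_\omega}(R\omega')$ depends only on $\omega^\top\omega'$.

*Proof.* The first two components have covariance
$$\Sigma_0=\phi_0\otimes\phi_0+b_1\int\psi_\omega^t\otimes\psi_\omega^t\,d\omega .$$
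Its top eigenvalue $\lambda_0$ lies in $[1,1+2\alpha]$, and its other eigenvalues are at most $2\alpha$. Its top unit eigenvector $e$ satisfies $\|e-\phi_0\|=O(\alpha)$. Since the eigenvalue is simple, $e$ is rotation invariant.

We have $\langle\phi_0,\psi_\omega^{t'}\rangle\ge1/\pi$. For small $\alpha$, the number $\varkappa=\langle e,\psi_\omega^{t'}\rangle$ therefore lies in $[1/4,\sqrt2]$, and it does not depend on $\omega$. Put $\lambda=\lambda_0+b_2$ and
$$\theta_\nu=b_2(\lambda-\Sigma_0)^{-1}\int\psi_\omega^{t'}\,d\nu(\omega),\qquad h_\nu(\omega)=\langle\theta_\nu,\psi_\omega^{t'}\rangle,\qquad f_\nu=2^{-r-1}f_{\theta_\nu}.$$

For a probability measure $\nu$, we have $\|\theta_\nu-\varkappa e\|=O(\alpha)$. This gives the bounds on $h_\nu$ and $\|\theta_\nu\|\le2$. The normalizing constant $Z_\nu$ lies in $[1,1+21\alpha]$, and the $p$-th moment of $P_\nu$ is at most $21\alpha\le1$.

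When the covariance $\Sigma$ of $P_\nu$ is applied to $\theta_\nu$, the factor $h_\nu^{-1}$ cancels:
$$Z_\nu\Sigma\theta_\nu=\Sigma_0\theta_\nu+b_2\int\psi_\omega^{t'}\,d\nu=\lambda\theta_\nu .$$
Thus $\theta_\nu$ is an eigenvector of $\Sigma$ with eigenvalue at least $1/2$. This proves (a).

For (b), note that $\langle v_Y(t),\phi_0\rangle=\langle v_Y(t'),\phi_0\rangle=0$. Substitution then verifies that
$$\theta_Y=\frac{b_2v_Y(t')+b_1\bar\Lambda\,v_Y(t)}\lambda,\qquad\bar\Lambda=\frac{b_2\kappa_\ell(t,t')}{\lambda-b_1\kappa_\ell(t,t)} .$$
Take inner products with $\phi_0$, $\psi_\omega^t$ and $\psi_\omega^{t'}$, and apply Lemma C.1. Part (c) follows from rotation invariance. ∎

Under every $P_\nu$, the loss dominates one common squared seminorm:
$$\|f\|_{L^2(P_\nu)}^2\ge\frac{b_1}2\int\big(f(R\omega)/R\big)^2\,d\omega .\tag{11}$$

### C. The Third Term

Take $R=n^{1/p}$, $\tau=M^{1/p}$ and $d\nu_\pm=(1\pm Y)\,d\omega$, where $Y$ is the product of the first two coordinates of $\omega$. Consider the event that all labeled covariates equal $0$ and no auxiliary covariate comes from the outer component. It has probability at least $1-21\alpha$ under both hypotheses.

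Since $f_{\nu_+}(0)=f_{\nu_-}(0)$, the two conditional laws of the data on this event are equal. By Lemma C.2(b), the squared distance between the two targets in (11) is $\gtrsim b_1b_2^2=\alpha^3n^{-\zeta}\rho^2$. This proves the third term.

### D. The Fourth Term for All Estimators

We may assume that $(n\rho^2)^{1/\chi}$ exceeds a large constant, since otherwise the fourth term is dominated by the first. Let $\mathcal Y$ be the span of the harmonics of even degree in $[L,2L]$. Choose the integer $L$ so that
$$D=\dim\mathcal Y\asymp L^{d-1}\asymp(n\rho^2)^{1/\chi}.$$

Take $R=2L/c_0$ and $\tau=(M/D)^{1/p}$. We have $R<\tau$, because $DR^p\asymp D^{1+p/(d-1)}$, while $D^\chi\lesssim M$ and $\chi>1+p/(d-1)$. Put $\Lambda=b_2L^{-(d+2)}$. Since $(d-1)\gamma=2d+2+p$,
$$b_1\Lambda^2\asymp\alpha^3\tau^{4-2p}D^{-\gamma}.\tag{12}$$
For the present choice of $\tau$, the right side equals $\alpha^3\rho^2D^{1-\chi}\asymp\alpha^3D/n$.

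*A bounded packing.* Let $Y_1,\dots,Y_D$ be an orthonormal basis of $\mathcal Y$ consisting of harmonics. Put $Y=D^{-1/2}\sum_jg_jY_j$, with independent standard Gaussian coefficients. By the addition formula, $Y$ has variance one at every point.

Bernstein's inequality for spherical polynomials shows that $\|Y\|_\infty$ is at most twice the maximum of $|Y|$ on a $1/(4L)$-net. Such a net has $O(D)$ points. Šidák's inequality [23] bounds the Gaussian probability of an intersection of symmetric slabs from below by the product of their probabilities. Hence $\Pr\{\|Y\|_\infty\le C\}\ge e^{-D}$ for a constant $C$.

On the other hand, every $L^2$-ball of radius $e^{-3}$ has probability at most $e^{-2D}$. Take a maximal separated set in $\{\|Y\|_\infty\le C\}$ and rescale it. This gives at least $e^D$ functions in $\mathcal Y$ with supremum norm at most $1/2$ and pairwise $L^2$-distances $\gtrsim1$.

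*Testing.* For these functions take $d\nu=(1+Y)\,d\omega$. The squared distances between the targets in (11) are $\gtrsim b_1\Lambda^2\asymp\alpha^3D/n$.

The density ratio of any two laws $P_\nu,P_{\nu'}$ is bounded on the outer component, which has mass $O(\alpha D/M)$. Elsewhere the ratio is $1+O(\alpha D/M)$. Bounding KL divergence by chi-square divergence shows that the $M$ covariates contribute $O(\alpha D)$. By Lemma C.2(b), the labels contribute
$$\frac n{2\sigma_0^2}\|f_\nu-f_{\nu'}\|_{L^2(P_\nu)}^2\lesssim n(b_1+b_2)\Lambda^2\lesssim\alpha^3D .$$
For small $\alpha$, (T7) gives risk $\gtrsim D/n$. This completes the proof of Theorem III.1. ∎

### E. The Fourth Term for Linear Estimators

Use the same construction with $D\asymp(n\rho^2)^{1/\gamma}$, again assumed large, and with $R=2L/c_0$ and $\tau=M^{1/p}$. As before $R<\tau$. Now (12) gives $b_1\Lambda^2\asymp\alpha^3/n$.

Take $\nu=\delta_\omega$ with $\omega$ uniform. With probability at least $1-20\alpha$, none of the $M$ covariates comes from the outer component. By symmetry, this probability does not depend on $\omega$. Conditionally on this event, the law of the covariates does not depend on $\omega$ either.

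Fix such covariates, any external randomness, and an estimator $\hat f=\sum_iy_i\varphi_i$. Let $\Lambda_{(j)}\asymp\Lambda$ be the multiplier of $Y_j$ in Lemma C.2(b). Define vectors $S_j,z_j\in\mathbb R^n$ by
$$S_{ji}=R^{-1}\int\varphi_i(R\omega')Y_j(\omega')\,d\omega',\qquad z_{ji}=R\,Y_j(x_i/R)\,\mathbb 1\{x_i\ne0\}.$$

By Lemma C.2(b) and (c), the $Y_j$-coefficient of $f_{\delta_\omega}(R\,\cdot)/R$ is $\Lambda_{(j)}Y_j(\omega)$. Its estimate $S_j^\top y$ has variance $\sigma_0^2|S_j|^2$ and bias
$$B_j(\omega)=\sum_iS_{ji}f_{\delta_\omega}(x_i)-\Lambda_{(j)}Y_j(\omega).$$
Linearity of $\nu\mapsto f_\nu$ gives $\int B_jY_j\,d\omega=\Lambda_{(j)}(S_j^\top z_j-1)$. By Cauchy–Schwarz and then minimization over $S_j$, the mean squared error of this coefficient, averaged over $\omega$, is at least
$$\sigma_0^2|S_j|^2+\Lambda_{(j)}^2(S_j^\top z_j-1)^2\ge\frac{\Lambda_{(j)}^2}{1+\Lambda_{(j)}^2|z_j|^2/\sigma_0^2}.$$

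The conditional expectation of $|z_j|^2$ is at most $nb_1$. Jensen's inequality, Bessel's inequality and (11) now bound the average risk from below by a constant times
$$\frac{Db_1\Lambda^2}{1+nb_1\Lambda^2}\gtrsim\frac Dn\asymp\frac{(n\rho^2)^{1/\gamma}}n .$$
The other three terms were proved for all estimators. This completes the proof of Theorem III.2. ∎
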